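# Repairing Exponentially Stabilizing ReLU State Feedback to Obtain a Contraction Metric on the Whole Region of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponentially stabilizing neural controller need not admit a continuous Riemannian contraction metric on any neighborhood of the equilibrium. We show that a local change of the controller always removes this obstacle, for discrete-time plants that are locally Lipschitz and continuously differentiable near the equilibrium. Every exponentially stabilizing ReLU state feedback with $N$ neurons that vanishes at the equilibrium can be changed inside an arbitrarily small ball so that its region of attraction is preserved and all of it carries a contraction metric. The new controller has at most $2N+N_0$ neurons, where $N_0$ depends only on the plant, the chosen local gain, a weight bound and the stability constants. If the linearization is stabilizable, exponential decay is needed only outside an inner ball whose radius is exponentially small in $N$ at fixed depth. Given a ReLU Lyapunov function that is comparable to a norm and decreases geometrically on a bounded invariant set, we write down a neural contraction metric for the repaired loop on that entire set, without further training. The main tool is a deformation, through stabilizers, from any Lipschitz homogeneous stabilizer of a linear plant to any linear one.

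## 1. Introduction

A Lyapunov function shows that trajectories approach an equilibrium. A contraction metric shows that they approach one another, at a rate proportional to their separation (Lohmiller and Slotine, 1998). Both kinds of certificate can now be learned and verified. Li, Zhong, Hu and Zhang (2025) gave a contraction condition without Jacobians, which applies to ReLU controllers. They start from a Lyapunov-certified region (Yang et al., 2024) and seek a metric on as much of it as possible. For their neural pendulum controller they reach 88.6%, after 5.8 hours of verification.

This raises a basic question: **must any of the region of attraction be given up to obtain contraction?** For smooth closed loops, converse theorems give metrics throughout the region of attraction (Giesl, 2015). For a fixed ReLU controller the whole region can be lost, as Section 5 shows with one neuron. Other recent methods search for or verify metrics and controllers (Fitzsimmons and Liu, 2024; Davydov, 2025; Harapanahalli et al., 2026; Preciado, 2026). We know of no result showing that a certifiable controller exists whenever a nonsmooth stabilizing one does.

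The natural remedy is to switch to a linear gain near the equilibrium. The switch must be continuous and static, and it must create no new invariant set. This is the problem of uniting local and global controllers (Teel and Kapoor, 1997), which has no continuous solution in general (Prieur, 2001). Andrieu and Prieur (2010) and Benachour et al. (2015) treat it in continuous time through smooth control Lyapunov functions with compatible local behavior. The case of an exponentially stabilizing controller that is differentiable at the equilibrium is close to that literature. Our concern is a controller that has no linearization there, or is not even stable there. The latter case matters because verifiers often exclude a small ball (Chang et al., 2019). Existing remedies build the local behavior into the architecture before training (Liu, 2026; Pauli and Barreau, 2026).

For locally Lipschitz plants that are $C^1$ near the equilibrium, with full state feedback, our contributions are:

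- **A repair theorem** (Theorem 2). An exponentially stabilizing ReLU controller can be given any stabilizing linear behavior near the equilibrium, with the same region of attraction and a contraction metric on all of it. A sufficiently small uncertified ball is allowed.
- **An explicit metric** (Theorem 7). A norm-like ReLU Lyapunov function with geometric decrease on a bounded invariant set yields a neural metric for the repaired loop on the entire set, with a bound on its size.
- **An exact description of what synthesis can certify** (Theorem 8). A compact connected set containing the equilibrium can be certified for contraction with some ReLU controller if and only if it can be exponentially stabilized by a ReLU controller, or equivalently by a smooth one. We also find the infimum of the certifiable rates.

Several ingredients are classical: exponential weighting of trajectories (Anderson and Moore, 1969), scaling the roots of stable polynomials (Fam and Meditch, 1978), slow variation (Desoer, 1970), selection of a good scale (Cheeger, 2012), and scalar weights in contraction metrics (Giesl, 2015). The central new step is Lemma 5, which deforms *nonlinear* stabilizers within the input directions of a given plant. Kvalheim (2025) studies deformations of stable vector fields without that constraint.

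## 2. Preliminaries

**Notations.** We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\mathbb B_r=\{|x|\le r\}$. Also $\|x\|_P=\sqrt{x^\top Px}$, $\sigma(s)=\max(s,0)$, and $\operatorname{spr}$ is the spectral radius. The closed loop is

$$x_{k+1}=g(x_k,\pi(x_k))=f(x_k).\tag{1}$$

Throughout, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz, is $C^1$ near $(0,0)$, and satisfies $g(0,0)=0$. Its linearization is $(A,B)$. For a feedback $h$, put $F_h(x)=Ax+Bh(x)$. A map is *homogeneous* if $h(sx)=sh(x)$ for $s\ge0$. Exponential stability is meant locally, and ROA stands for the region of attraction of the origin.

Let $\mathcal C$ be the controllable subspace. Every $F_h$ preserves $\mathcal C$ and induces the same linear map $\bar A$ on $\mathbb R^n/\mathcal C$. Put $\rho_*=\operatorname{spr}\bar A$, with $\rho_*=0$ if $\mathcal C=\mathbb R^n$.

**ReLU Networks.** A network with $N$ neurons computes

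$$z_i=\sigma(p_i),\qquad p_i=\theta_i^\top x+\sum_{j<i}\omega_{ij}z_j+b_i,\qquad 1\le i\le N.$$

Its outputs are affine in $(x,z)$. This covers leaky ReLUs and saturations. The *depth* of a neuron is the largest number of neurons on a directed path ending at it.

The *path gain* of $p_i$ is $\ell_i=\|\theta_i\|_1+\sum_{j<i}|\omega_{ij}|\ell_j$, which is a Lipschitz constant for $p_i$. The same formula applies to each output, and the largest of these values is the path gain of the network. Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018).

**Contraction Metrics.** We use the condition and the parametrization of Li et al. (2025).

**Definition 1.** A *certificate of rate* $\rho\in(0,1)$ on a forward invariant set $\mathcal X$ is a continuous symmetric matrix function $M\succeq\mu I$, with $\mu>0$, such that for some $\delta>0$,

$$\|f(x)-f(y)\|_{M(f(x))}\le\rho\|x-y\|_{M(x)}\qquad(x,y\in\mathcal X,\ |x-y|\le\delta).\tag{2}$$

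It is *neural* if $M=\mu I+R^\top R$ for a matrix-valued ReLU network $R$.

Li et al. also require uniform continuity, which a neural certificate has on bounded sets. If $\mathcal X$ is open and connected, a certificate gives contraction of the Riemannian distance:

$$\operatorname{dist}_M(f(x),f(y))\le\rho\operatorname{dist}_M(x,y).\tag{3}$$

Indeed, (2) makes $f$ locally Lipschitz. Along a Lipschitz curve, it bounds the speed of the image by $\rho$ times the original speed almost everywhere. Integrating gives (3). On a disconnected open set, (3) holds for $x,y$ in the same component.

In particular, if $f(0)=0$, an open connected certified set containing the origin lies in the ROA. The ROA is therefore the largest domain one can hope for.

## 3. Contraction by Local Repair

**Theorem 2.** *Fix $L\ge1$, an integer $T\ge1$, and a gain $K$ with $\operatorname{spr}(A+BK)<1$. There are constants $c\in(0,1)$, $r_0>0$ and $N_0$, depending only on $g,K,L,T$, with the following property.*

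*Let $\pi$ be a ReLU network with $N$ neurons, depth at most $d$ (where $d\ge1$), and path gain at most $L$. Let $0<r\le r_0$ and $\varepsilon=cr(c/d)^N$. Suppose that*

$$|\pi(0)|\le\varepsilon,\qquad |f^T(x)|\le\tfrac12|x|+\varepsilon\quad(x\in\mathbb B_r).\tag{4}$$

*Let $\mathcal A$ be the set of states whose trajectory under $f$ meets $\mathbb B_r$. Then there is a ReLU network $\tilde\pi$ with at most $2N+N_0$ neurons, with closed loop $\tilde f$, such that:*

*(a) $\tilde\pi=\pi$ outside $\mathbb B_r$, $|\tilde\pi-\pi|\le r$ everywhere, and $\tilde\pi(x)=Kx$ near the origin.*

*(b) The origin is exponentially stable for $\tilde f$, and its ROA is exactly $\mathcal A$.*

*(c) For every $\rho\in(\operatorname{spr}(A+BK),1)$, the map $\tilde f$ has a certificate of rate $\rho$ on $\mathcal A$. It has a neural one on every forward invariant set with compact closure in $\mathcal A$.*

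If $\pi(0)=0$ and the origin is exponentially stable for $f$, then (4) holds for some $T$ and all small $r$, and $\mathcal A$ is the original ROA. A suitable $K$ then exists automatically, as shown in the proof of Theorem 8. Hypothesis (4) also allows an unstable origin surrounded by a small attractor.

The proof finds a scale at which $\pi$ is nearly homogeneous, deforms that homogeneous feedback into $K$, and runs the deformation as $|x|$ decreases. We begin with a standard perturbation estimate.

**Lemma 3.** *Let $F$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$ and $F(0)=0$. Suppose $|\varphi-F|\le\eta b$ on $\mathbb B_{2\Lambda^kb}$, where $0\le\eta\le1$. Then for $|x|\le b$ and $j\le k$,*

$$|\varphi^j(x)-F^j(x)|\le\eta\Lambda^jb,\qquad|\varphi^j(x)|\le2\Lambda^jb.$$

**Proof:** While the trajectory remains in the ball, the errors satisfy $e_{j+1}\le\Lambda e_j+\eta b$. Induction gives $e_j\le\eta b(\Lambda^j-1)$, which also keeps it in the ball. ∎

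**Lemma 4 (A nearly homogeneous scale).** *Let $\pi$ have $N$ neurons, depth at most $d$ and path gain at most $L$. For $r>0$ and $0<\alpha<1$, there are $t\in[r\alpha^N,r]$ and a homogeneous $L$-Lipschitz ReLU network $h$ with at most $N$ neurons such that*

$$|\pi(x)-\pi(0)-h(x)|\le dL\alpha t\qquad(x\in\mathbb B_t).$$

**Proof:** Call neuron $i$ *undecided* at scale $t$ if $\alpha\ell_it<|p_i(0)|<\ell_it$. Each neuron is undecided at no more than one of the $N+1$ scales $r,r\alpha,\dots,r\alpha^N$. Choose one of these scales $t$ at which no neuron is undecided.

If $|p_i(0)|\ge\ell_it$, let $\sigma_i$ be the identity when $p_i(0)>0$, and zero otherwise. For the remaining neurons we have $|p_i(0)|\le\alpha\ell_it$, and we let $\sigma_i=\sigma$. In both cases,

$$|\sigma(p_i(0)+\zeta)-\sigma(p_i(0))-\sigma_i(\zeta)|\le\alpha\ell_it\qquad(|\zeta|\le\ell_it).$$

Define $h$ by deleting all biases and using the activations $\sigma_i$. It is homogeneous and $L$-Lipschitz.

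Let $\hat z_i$ be its units, and let $e_i=\sup_{\mathbb B_t}|z_i-z_i(0)-\hat z_i|$. Then

$$e_i\le\sum_{j<i}|\omega_{ij}|e_j+\alpha\ell_it.$$

By induction, $e_i\le d_i\alpha\ell_it$, where $d_i$ is the depth of neuron $i$. Summing with the output weights proves the claim. ∎

Let $\mathcal H$ be the set of homogeneous $L$-Lipschitz feedbacks $h$ with $|F_h^T(x)|\le\frac34|x|$ for all $x$. The segment from $h$ to $K$ may contain destabilizing feedbacks. The next lemma avoids them by first damping the loop, then exchanging the controllers, and finally removing the damping.

**Lemma 5 (Deformation through stabilizers).** *There are Lipschitz matrix paths $E_s,Q_s,S_s$ on $[0,1]$ and an integer $T_1\ge T$, depending only on $A,B,K,L,T$, such that*

$$(E_0,Q_0,S_0)=(0,I,I),\qquad(E_1,Q_1)=(K,0),$$

*and for every $h\in\mathcal H$ the feedbacks $h_s(x)=E_sx+Q_sh(S_sx)$ satisfy*

$$|F_{h_s}^{T_1}(x)|\le\tfrac14|x|\qquad(x\in\mathbb R^n,\ 0\le s\le1).$$

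**Proof:** We use the normal form of Brunovský (1970). There are a gain $K^\circ$ and bases of $\mathcal C$ and $\mathbb R^m$ such that, with $Z=A+BK^\circ$, the system $x^+=Zx+Bv$ on $\mathcal C$ consists of chains

$$x_{i,j}^+=x_{i,j+1}\quad(j<\kappa_i),\qquad x_{i,\kappa_i}^+=v_i,\qquad 1\le i\le\operatorname{rank}B.$$

The remaining input directions lie in $\ker B$.

For $0<\lambda\le1$, let $D_\lambda$ multiply $x_{i,j}$ by $\lambda^{j-1}$ and fix a chosen complement of $\mathcal C$. Let $G_\lambda$ multiply $v_i$ by $\lambda^{\kappa_i}$ and fix the remaining inputs. Then $ZD_\lambda=\lambda D_\lambda Z$ on $\mathcal C$, and $BG_\lambda=\lambda D_\lambda B$.

For any feedback $\psi$, define

$$\psi^{[\lambda]}(x)=K^\circ x+G_\lambda(\psi-K^\circ)(D_\lambda^{-1}x).$$

Then $\psi^{[1]}=\psi$, and the two identities give

$$F_{\psi^{[\lambda]}}=D_\lambda\circ(\lambda F_\psi)\circ D_\lambda^{-1}\quad\text{on }\mathcal C.\tag{5}$$

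Thus, up to a linear change of coordinates, feedback can multiply the entire nonlinear closed loop on $\mathcal C$ by $\lambda$.

Choose $\lambda_0\in(0,1)$ with $\lambda_0(|A|+|B|\max(L,|K|))\le\frac12$. As $s$ runs over $[0,1]$, let $(\lambda,\tau)$ traverse the polygon

$$(1,0)\to(\lambda_0,0)\to(\lambda_0,1)\to(1,1)$$

at constant speed. Put $\psi=(1-\tau)h+\tau K$ and $h_s=\psi^{[\lambda]}$. This has the required form and endpoints, with

$$S_s=D_\lambda^{-1},\qquad Q_s=(1-\tau)G_\lambda,\qquad E_s=K^\circ+G_\lambda(\tau K-K^\circ)D_\lambda^{-1}.$$

On the first side of the polygon, homogeneity gives $(\lambda F_h)^k=\lambda^kF_h^k$. On the second, $|\lambda_0F_\psi(x)|\le\frac12|x|$. On the third, $(\lambda F_\psi)^k=\lambda^k(A+BK)^k$. The matrices $D_\lambda^{\pm1}$ are bounded along the polygon. By (5), there is therefore one $T'$, valid for all $h$ and $s$, with $|F_{h_s}^{T'}(x)|\le\frac12|x|$ on $\mathcal C$.

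Now take any trajectory $x_k$ of $F_{h_s}$, and let $\Delta_k$ be its distance to $\mathcal C$. Since $\rho_*\le\operatorname{spr}(A+BK)<1$, we have $\Delta_k\le C'\beta^k|x_0|$ with uniform constants $C'$ and $\beta<1$. Let $\Lambda$ be a common Lipschitz constant of the maps $F_{h_s}$. Comparing $x_k$ with a nearest point of $\mathcal C$ gives

$$|x_{k+T'}|\le\tfrac12|x_k|+(1+\Lambda^{T'})\Delta_k.$$

Hence $|x_{kT'}|/|x_0|\to0$ uniformly in $h$, $s$ and $x_0\ne0$. Take $T_1$ to be a large multiple of $T'$. ∎

Let $\nu\ge1$ bound the norms and Lipschitz constants of the three paths, and put $L_1=2\nu^2L$. Each $h_s$ is $L_1$-Lipschitz, and

$$|h_s(x)-h_{s'}(x)|\le2L_1|s-s'|\,|x|.\tag{6}$$

For $\theta\ge0$, let $\operatorname{clip}(v,\theta)$ truncate each coordinate of $v$ to $[-\theta,\theta]$. It needs two neurons per coordinate, because the truncation equals $\sigma(v_i+\theta)-\sigma(v_i-\theta)-\theta$.

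**Lemma 6 (Scheduling with ReLUs).** *Let $h\in\mathcal H$, $a>0$, $q\ge2$, and let $J\ge1$ be an integer. Put*

$$a_j=aq^{-j},\qquad s(x)=\tfrac1J\,\#\{1\le j\le J:\ |x|\le a_j/2\}.$$

*There is a feedback $\hat h$, built from one copy of $h$ and $O(J(n+m))$ neurons, with*

$$|\hat h(x)-h_{s(x)}(x)|\le2L_1|x|/J.$$

*It equals $h(x)$ for $|x|\ge a_1$ and $Kx$ for $|x|\le a_J/2$. Its Lipschitz constant is bounded in terms of $J,\nu,L$.*

**Proof:** For each path $Y\in\{E,Q,S\}$, define

$$\mathsf Y(x,v)=Y_0v+\sum_{j=1}^J\operatorname{clip}\big((Y_{j/J}-Y_{(j-1)/J})v,\ L_1\sigma(a_j-|x|)\big).$$

Suppose $|v|\le2\nu L|x|$. Each increment then has norm at most $\nu|v|/J\le L_1|x|$. The $j$th increment passes unchanged when $|x|\le a_j/2$, and is removed when $|x|\ge a_j$. At most one index satisfies neither condition. Therefore

$$|\mathsf Y(x,v)-Y_{s(x)}v|\le\nu|v|/J,$$

and the error is zero when $|x|\ge a_1$ or $|x|\le a_J/2$.

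Set $\hat h(x)=\mathsf E(x,x)+\mathsf Q(x,h(\mathsf S(x,x)))$. Since $|\mathsf S(x,x)|\le2\nu|x|$, the estimate applies to all three maps. The total error is at most

$$(\nu+2\nu^2L+\nu^2L)|x|/J\le2L_1|x|/J.$$

The remaining claims follow from the formula. ∎

**Proof of Theorem 2:** Put $\Lambda=2+|A|+|B|L_1$ and $\Gamma=2\Lambda^{T_1}$. Fix any constant $\Theta\ge\max(\Gamma,5L_1)$. We choose $q$ and $J$ large, and then $c$ and $r_0$ small. The symbol $o(1)$ denotes a quantity that tends to zero with $c$ and $r_0$, uniformly in $\pi$ and $r$.

*Step 1: The homogeneous model is stabilizing.* Apply Lemma 4 with $\alpha=c/d$. Since $\varepsilon\le ct$,

$$|\pi-h|\le(1+L)ct\quad\text{on }\mathbb B_t.\tag{7}$$

Differentiability of $g$ gives $|f-F_h|\le o(1)t$ there. Apply Lemma 3 with $b=t/\Gamma$ and $k=T$. Together with (4), it gives for $|x|=b$

$$|F_h^T(x)|\le\tfrac12b+\varepsilon+o(1)t\le\tfrac34b.$$

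By homogeneity, $h\in\mathcal H$.

*Step 2: The repaired controller.* Put $a=t/\Theta$, take $\hat h$ from Lemma 6, and define

$$\tilde\pi(x)=\pi(x)+\operatorname{clip}\big(\hat h(x)-\pi(x),\ 5L_1\sigma(a-|x|)\big).\tag{8}$$

This network has at most $2N+O(J(n+m))$ neurons. It equals $\pi$ outside $\mathbb B_a$, and $|\tilde\pi-\pi|\le5L_1a\le r$.

On $\mathbb B_{a/2}$ we have $|\hat h|\le\frac32L_1a$ and $|\pi|\le\frac12La+c\Theta a\le L_1a$. The clipping is therefore inactive there, and $\tilde\pi=\hat h$. This proves (a).

For $a/2\le|x|\le t$ we have $\hat h=h$, and each coordinate of $\tilde\pi$ lies between those of $\pi$ and $h$. By (7), $|\tilde\pi-\hat h|\le2\Theta(1+L)c|x|$ there. Consequently, on all of $\mathbb B_t$,

$$|\tilde f(x)-F_{\tilde\pi}(x)|\le o(1)|x|,\qquad |F_{\tilde\pi}(x)-F_{h_{s(x)}}(x)|\le\Big(\frac{2|B|L_1}{J}+o(1)\Big)|x|.\tag{9}$$

In particular, we may assume that both $|\tilde f(x)|$ and $|F_{\tilde\pi}(x)|$ are at most $2\Lambda|x|$ on $\mathbb B_t$.

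*Step 3: Decay at every smaller scale.* Let $\varphi$ be either $\tilde f$ or $F_{\tilde\pi}$. Fix $x$ with $0<b=|x|\le t/\Gamma$, and freeze the map $F=F_{h_{s(x)}}$. Take $q\ge\Gamma$, and consider $|y|\le\Gamma b$.

If $|y|\ge b/q$, then $|s(y)-s(x)|\le1/J$. By (6) and (9),

$$|\varphi(y)-F(y)|\le\big(4|B|L_1/J+o(1)\big)\Gamma b.$$

If $|y|<b/q$, the schedule may have advanced much further, but both values are small:

$$|\varphi(y)-F(y)|\le3\Lambda b/q.$$

Choose the constants so that both bounds are at most $b/(4\Lambda^{T_1})$. Lemmas 3 and 5 then give

$$|\varphi^{T_1}(x)|\le\tfrac12|x|,\qquad|\varphi^k(x)|\le\Gamma|x|\quad(k\le T_1),\qquad x\in\mathbb B_{t/\Gamma}.\tag{10}$$

So the origin is exponentially stable for $\tilde f$ and attracts $\mathbb B_{t/\Gamma}\supset\mathbb B_a$.

*Step 4: The region of attraction.* Trajectories of $f$ and $\tilde f$ coincide until their first visit to $\mathbb B_a$. Hence the ROA of $\tilde f$ consists exactly of the states whose $f$-trajectory meets $\mathbb B_a$.

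By (4), an $f$-trajectory starting in $\mathbb B_r$ satisfies $|x_{kT}|\le2^{-k}r+2\varepsilon$. Since $2\varepsilon\le2c\Theta a<a$, it meets $\mathbb B_a$. This proves (b).

*Step 5: The metric.* Choose $\rho'\in(\operatorname{spr}(A+BK),\rho)$ and $P\succ0$ such that $A+BK$ has operator norm less than $\rho'$ for $\|\cdot\|_P$. In this step, Lipschitz constants refer to $\|\cdot\|_P$. For some $\delta>0$, the map $\tilde f$ is $\rho'$-Lipschitz on $\mathbb B_{3\delta}$.

Since $\tilde f$ is locally Lipschitz, there is a continuous $\chi\ge1$, equal to $1$ on $\mathbb B_\delta$, such that $\tilde f$ is $\rho'\chi(x)$-Lipschitz on $x+\mathbb B_\delta$ for every $x$. Define

$$w(x)=\prod_{k\ge0}\chi(\tilde f^k(x)),\qquad x\in\mathcal A.$$

Locally on $\mathcal A$, only finitely many factors differ from $1$. Thus $w\ge1$ is continuous, and $w(x)=\chi(x)w(\tilde f(x))$. It follows that $M_0=w^2P$ satisfies (2) with rate $\rho'$.

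On a forward invariant set, any continuous $M$ with

$$(\rho'/\rho)M_0\preceq M\preceq(\rho/\rho')M_0\tag{11}$$

then satisfies (2) with rate $\rho$. On a compact subset of $\mathcal A$, (11) holds for $M=\mu I+\hat w^2P$ when $\mu$ is small and the ReLU network $\hat w$ is uniformly close to $w$. This is neural, with $R=\hat wP^{1/2}$. ∎

## 4. Methodology

### 4.1 From a Lyapunov Function to a Neural Contraction Metric

Step 5 gives no bound on the size of $R$. When a Lyapunov function is available, a formula replaces the approximation.

**Theorem 7.** *Fix $K$ and $L$ as in Theorem 2, together with $C\ge1$, $\gamma\in(0,1)$ and $\rho\in(\operatorname{spr}(A+BK),1)$. There are positive constants $c,r_0,N_0,C_1$, depending only on these data and $g$, with the following property.*

*Let $\pi$ have $N$ neurons, depth at most $d$ and path gain at most $L$. Let $0<r\le r_0$ and $\varepsilon=cr(c/d)^N$, and suppose $|\pi(0)|\le\varepsilon$. Let $\mathcal X$ be forward invariant under $f$, with $\mathbb B_r\subset\mathcal X\subset\mathbb B_{\bar r}$. Let $V$ be a ReLU network with $N_V$ neurons such that*

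$$|x|\le V(x)\le C|x|\ \text{ on }\mathcal X,\qquad V(f(x))\le\gamma V(x)\ \text{ on }\mathcal X\setminus\mathbb B_\varepsilon.$$

*Then there is a repair $\tilde\pi$ with the properties in Theorem 2 that keeps $\mathcal X$ forward invariant. It has a neural certificate $M=\mu I+w^2P$ of rate $\rho$ on all of $\mathcal X$, where $P$ is constant and $w$ is a scalar ReLU network whose number of neurons is at most*

$$N_V+C_1\big(1+N\log(2d)+\log(\bar r/r)\big).$$

After rescaling, the neural Lyapunov functions of Yang et al. (2024) satisfy the two-sided bound by construction when their activations are ReLUs or leaky ReLUs. Their verified condition gives the decrease with no excluded ball.

**Proof:** On $\mathbb B_\varepsilon$ we have $|f|\le C_0\varepsilon$, with $C_0\ge1$ depending only on $g$ and $L$. Hence $V\circ f\le\max(\gamma V,CC_0\varepsilon)$ on $\mathcal X$. Choose $T$ with $C\gamma^T\le\frac12$. Then

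$$|f^T(x)|\le\tfrac12|x|+CC_0\varepsilon\quad\text{on }\mathcal X.$$

Theorem 2 therefore applies if we take the present $c$ to be its constant divided by $CC_0$.

Put $C_U=T_1\Gamma$, and run that proof with the additional requirement $\Theta\ge4C\Lambda\Gamma C_U$. Since $\tilde f(\mathbb B_a)\subset\mathbb B_{2\Lambda a}\subset\mathbb B_r$, the set $\mathcal X$ remains forward invariant.

*A local Lyapunov function.* Put $b=t/\Gamma$ and

$$U(x)=\sum_{k=0}^{T_1-1}|F_{\tilde\pi}^k(x)|.$$

This is a ReLU network with $O(N+1)$ neurons, and $U(x)\ge|x|$. On $\mathbb B_b$, (10) gives

$$U(x)\le C_U|x|,\qquad U(F_{\tilde\pi}(x))\le U(x)-\tfrac12|x|.$$

The Lipschitz constant of $U$ is bounded independently of $c$ and $r_0$. By (9), we may thus arrange that $U\circ\tilde f\le(1-\frac1{4C_U})U$ on $\mathbb B_b$.

*Joining it to $V$.* Put $v_0=2C\Lambda a$, so that $v_0\le b/(2C_U)$. Define

$$W=\min(U,b)+W_2,\qquad W_2=\sigma(V-v_0).$$

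We have $W_2\circ\tilde f\le\gamma W_2$ throughout $\mathcal X$. On $\mathbb B_a$ the left side vanishes, and outside $\mathbb B_a$ we have $\tilde f=f$ and $|x|>\varepsilon$.

If $U(x)<b$, then $x\in\mathbb B_b$, and the first term of $W$ also contracts. If $U(x)\ge b$, the first term cannot increase. In that case $|x|\ge b/C_U$, so $W_2(x)\ge b/(2C_U)$ and $W(x)\le(2C_U+1)W_2(x)$. Both cases give

$$W\circ\tilde f\le\beta W\ \text{ on }\mathcal X,\qquad\beta=1-\frac{1-\gamma}{4C_U}.$$

Also $\min(|x|,b)\le W(x)\le b+C\bar r$ on $\mathcal X$.

*The metric.* Take $\rho'$ and $P$ as in Step 5, and put $\delta=a_J/4$. For small $r_0$, the map $\tilde f(x)=g(x,Kx)$ is $\rho'$-Lipschitz for $\|\cdot\|_P$ on $\mathbb B_{2\delta}$. Choose $\xi\ge1$ so that $\tilde f$ is $\rho'\xi$-Lipschitz for this norm on $\mathbb B_{\bar r}$.

Let $\phi$ equal $1$ up to $\beta\delta$, and interpolate linearly between the values

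$$\phi(\delta\beta^{1-j})=\xi^j,\qquad j=0,1,\dots,$$

up to the first node beyond $b+C\bar r$. It is nondecreasing, and $\phi(\beta s)=\phi(s)/\xi$ for $\delta\le s\le b+C\bar r$. Set

$$w=\phi\circ W.$$

Let $x,y\in\mathcal X$ with $|x-y|\le\delta$. If $|x|\le\delta$, both points lie in $\mathbb B_{2\delta}$, and $w(\tilde f(x))\le w(x)$. If $|x|>\delta$, then $W(x)\ge\delta$, so $w(\tilde f(x))\le w(x)/\xi$. In both cases $M_0=w^2P$ satisfies (2) with rate $\rho'$. Adding $\mu I\preceq(\rho/\rho'-1)P$ gives (11).

Finally, $\phi$ needs $O(1+\log(\bar r/\delta))$ neurons, and $\delta$ is at least a constant multiple of $r(c/d)^N$. This gives the stated count. ∎

### 4.2 Which Regions and Rates Can Be Certified

**Theorem 8.** *Let $\mathcal K$ be compact and connected, with $0\in\mathcal K$. For feedbacks with $\pi(0)=0$, the following are equivalent.*

1. *Some locally Lipschitz feedback that is directionally differentiable at the origin is exponentially stabilizing, with $\mathcal K$ in its ROA.*
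2. *Some $C^\infty$ feedback is exponentially stabilizing, with $\mathcal K$ in its ROA.*
3. *Some ReLU feedback has a neural certificate on a bounded, open, connected, forward invariant set containing $\mathcal K$.*

*When they hold, every rate in $(\rho_*,1)$ can be attained in statement 3, and no rate below $\rho_*$ can.*

**Proof:** Clearly statement 2 implies statement 1. Under statement 3, (3) gives

$$\sqrt\mu\,\|f^k(x)\|_2\le\rho^k\operatorname{dist}_M(x,0),$$

and $\operatorname{dist}_M(x,0)=O(|x|)$ near the origin. ReLU networks are directionally differentiable, so statement 1 follows. Moreover, (2) at $x=0$ gives $\|F_\pi(y)\|_{M(0)}\le\rho\|y\|_{M(0)}+o(|y|)$. Thus $\bar A$ has norm at most $\rho$ in the quotient norm, and $\rho\ge\rho_*$.

Now assume statement 1. Since $\pi$ is locally Lipschitz, its directional derivative $h$ at the origin is homogeneous and Lipschitz, and $\pi(x)-h(x)=o(|x|)$. Choose $T$ with $|f^T(x)|\le\frac12|x|$ near the origin. As $s\downarrow0$ we have $f^T(sx)/s\to F_h^T(x)$, so $h\in\mathcal H$ for a suitable $L$. Since $F_h$ induces $\bar A$, we get $\rho_*<1$. Pole placement gives $K$ with $\operatorname{spr}(A+BK)=\rho_*$.

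Estimate (7) holds for all small $t$. Steps 2–4, with $r=t$ and $\varepsilon=0$, use the network structure only to count neurons. They give a locally Lipschitz $\tilde\pi$ that equals $Kx$ near the origin and has the same ROA.

Choose a small open ellipsoid $\mathcal E$ centered at the origin, such that $g(x,Kx)$ contracts its norm on $\overline{\mathcal E}$ and $\tilde\pi=Kx$ near $\overline{\mathcal E}$. By compactness, $\tilde f^k(\mathcal K)\subset\mathcal E$ for some $k$. This inclusion persists for every feedback that is sufficiently close to $\tilde\pi$ on a large ball. If that feedback equals $Kx$ near $\overline{\mathcal E}$, its ROA contains $\mathcal K$.

Mollification with an even kernel gives such a feedback, proving statement 2. Interpolation on a fine triangulation gives another that is a ReLU network. Call its closed loop $f_1$.

Choose successively bounded, connected, open sets $O_0\supset\mathcal K$ and $O_{j+1}\supset f_1(\overline O_j)$, small enough that $f_1^{k-j}(\overline O_j)\subset\mathcal E$ for $0\le j\le k$. Each contains the origin. Their union with $\mathcal E$ is connected and forward invariant, and has compact closure in the ROA. Step 5 applied to $f_1$ gives a neural certificate there for every $\rho\in(\rho_*,1)$. ∎

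### 4.3 Repair in Continuous Time

**Theorem 9.** *Consider $\dot x=g(x,u)$, with $A+BK$ Hurwitz. In (4), replace $f^T$ by the time-$T$ closed-loop flow, assumed to exist on $\mathbb B_r$. Then the neuron bound and conclusions (a) and (b) of Theorem 2 hold.*

**Proof:** Lemmas 4 and 6 do not involve the dynamics. Gronwall's inequality gives Lemma 3 for flows, with $e^{\Lambda k}$ in place of $\Lambda^k$. It remains to replace (5).

In normal form, a trajectory on $\mathcal C$ is determined by the functions $y_i=x_{i,1}$, through $x_{i,j}=y_i^{(j-1)}$ and $v_i=y_i^{(\kappa_i)}$. Multiply each $y_i$ by $e^{-\lambda\vartheta}$, where $\vartheta$ is time. By the Leibniz rule, this turns a trajectory $(x,v)$ into the trajectory

$$e^{-\lambda\vartheta}(D_\lambda x,\ v+H_\lambda x).$$

Here $D_\lambda$ and $H_\lambda$ are polynomial in $\lambda$, $D_\lambda$ is triangular with unit diagonal, $D_0=I$ and $H_0=0$. Extend them by $I$ and $0$ on a complement of $\mathcal C$.

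Differentiating at $\vartheta=0$ shows that $\psi^{[\lambda]}(x)=K^\circ x+(\psi-K^\circ+H_\lambda)(D_\lambda^{-1}x)$ satisfies

$$F_{\psi^{[\lambda]}}=D_\lambda\circ(F_\psi-\lambda I)\circ D_\lambda^{-1}\quad\text{on }\mathcal C.$$

For homogeneous $\psi$, the flow of $F_\psi-\lambda I$ is $e^{-\lambda\vartheta}$ times the flow of $F_\psi$. Use the polygon $(0,0)\to(\lambda_0,0)\to(\lambda_0,1)\to(0,1)$, with $\lambda_0=1+|A|+|B|\max(L,|K|)$. All three sides again give uniform exponential decay on $\mathcal C$.

The rest of Lemma 5 and Steps 1–4 now apply with flows in place of iterates and $e^{\Lambda k}$ in place of $\Lambda^k$. ∎

## 5. An Example

Stable piecewise linear maps can have unstable pieces (see Simpson, 2020). The following instance shows that the repair is needed and that it may have to read additional state coordinates. Consider

$$x_1^+=x_2,\qquad x_2^+=-3x_2+u,\qquad\pi(x)=-9\sigma(x_1).$$

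**Proposition 10.** *This closed loop satisfies $f^6=0$. Every one-neuron controller with parameters sufficiently close to those of $\pi$ can be repaired by Theorem 2, with $\mathcal A=\mathbb R^2$. However, none of these controllers has a uniformly continuous certificate on a nonempty, open, connected, forward invariant set. Nor does any continuous controller that depends only on $x_1$.*

**Proof:** In the closed second quadrant,

$$(x_1,x_2)\mapsto(x_2,-3x_2)\mapsto(-3x_2,0)\mapsto0.$$

The third quadrant maps into the second, the fourth into the left half-plane, and the first into the fourth. Hence $f^6=0$.

A parameter change of size $\zeta\le1$ gives $|f^6(x)|\le O(\zeta)(1+|x|)$. For small $\zeta$, (4) therefore holds on all of $\mathbb R^2$, with $L=10$, $T=6$, $r=r_0$ and $Kx=3x_2$.

For every controller in the last two assertions, $\operatorname{tr}Df\le-\frac52$ wherever $Df$ exists. Suppose a certificate as described exists. By (3), each trajectory $x_k$ in its domain is Cauchy. By Rademacher's theorem, we can choose differentiability points $y_k$ in the domain so close to $x_k$ that $y_k$ and $f(y_k)$ have the same limit.

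Uniform continuity gives a common limit $M_\infty\succ0$ for $M(y_k)$ and $M(f(y_k))$. By (2), $Df(y_k)$ has norm at most $\rho+o(1)$ for $\|\cdot\|_{M_\infty}$. Thus $|\operatorname{tr}Df(y_k)|\le2\rho+o(1)$, a contradiction. ∎

**Remark:** The same example shows why Lemma 5 does not use a straight segment. Both $\pi$ and $Kx=3x_2$ bring every state to zero in finitely many steps. Under $\frac23\pi+\frac13K$, however,

$$(1,-2)\mapsto(-2,-2)\mapsto(-2,4)\mapsto4\,(1,-2),$$

and the trajectory diverges. The damped feedbacks $\pi^{[\lambda]}(x)=3(1-\lambda)x_2-9\lambda^2\sigma(x_1)$ all reach zero in six steps, by (5).

## 6. Conclusion

For locally Lipschitz plants that are $C^1$ near the equilibrium, exponentially stabilizing ReLU state feedback can be made contracting with no loss of region of attraction. A norm-like Lyapunov certificate then determines a neural metric on its entire certified set.

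The constants are not optimized. The linear zone can be very small and the metric badly conditioned, and no numerical performance is claimed. We do not know whether the tolerance in (4) can be made independent of $N$, or whether merely asymptotically stabilizing controllers can always be repaired when the linearization is stabilizable.
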